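# Standard ODE Solvers Match Polynomial Optimization Rates Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose that an ordinary differential equation (ODE) minimizes a cost function to accuracy $\varepsilon$ in time $\mathcal O(\varepsilon^{-1/\delta})$. Romero, Benosman, and Pappas bounded the number of steps that a solver of order $\nu$ needs for this task by $\mathcal O(\varepsilon^{-\frac1\delta-\frac1\nu(1+\frac1\delta)})$, which matches the continuous-time rate only as $\nu\to\infty$. We show that the loss disappears at a finite order. We consider systems that are time-invariant or smooth in $1/t$, whose state converges polynomially, and whose rates tolerate polynomially small disturbances. For these, an Adams–Bashforth method with a warm start and a constant step needs only $\mathcal O(\varepsilon^{-1/\delta})$ evaluations of the vector field. Our order threshold cannot be lowered in general. Under a further spectral condition, Radau IIA methods need polynomially fewer steps still. For arbitrary time dependence, we reduce the earlier exponent and give a matching lower bound. We close with an application to Nesterov's ODE.

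## I. Introduction

Continuous-time models are now a common starting point for designing optimization algorithms, since their convergence rates often follow from short Lyapunov arguments [2]. Such a rate has computational meaning only if it survives discretization. It is therefore natural to ask whether a standard solver can preserve it without a new analysis for each model.

Scieur et al. [3] interpreted accelerated methods as multistep discretizations of the gradient flow. Zhang et al. [4] obtained the rate $\mathcal O(\varepsilon^{-\frac12(1+\frac1\nu)})$ for Runge–Kutta discretizations of a Nesterov-type ODE. For generic ODEs with rate $\mathcal O(t^{-\delta})$, Romero, Benosman, and Pappas [1, Thm. 1] gave the bound
$$N=\mathcal O\big(\varepsilon^{-\frac1\delta\left(1+\frac{1+\delta}{\nu}\right)}\big)\tag{1}$$
and asked whether matching rates can be ensured.

Matching is known for specially designed schemes [5] and for contracting or exponentially stable systems [6], [7]. For generic systems that converge subexponentially, the classical constant-step theory gives convergence only to a neighborhood of the equilibrium [8]. Lyapunov-based step size control [7] restores convergence, but its steps may have to shrink. To our knowledge, no earlier result removes the loss in (1) for generic systems.

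In this work, we remove it. Suppose that the state converges at a rate $\mathcal O(t^{-\alpha})$ and that errors accumulate at most linearly, as the proof of (1) requires. Our main theorem then gives the following.

1. For any Runge–Kutta method, the quantity $1+\delta$ in (1) can be replaced by $1+\delta-\alpha$.
2. If the system is time-invariant or smooth in $1/t$, $0<\alpha\le1$, and $\nu>\frac{1+\delta}{\alpha}-2$, then $N=\mathcal O(\varepsilon^{-1/\delta})$. Explicit methods with one evaluation per step attain this for $\nu=3,7,11,\dots$
3. Under the same conditions, an implicit one-step method attains an exponent strictly below $1/\delta$.

For instance, if $\delta=1$, $\alpha=\frac12$, and $\nu=3$, the exponent in (1) is $\frac53$. Ours are $\frac32$, $1$, and any number above $\frac78$. The theorem also covers polynomial error growth and rates certified by Lyapunov functions.

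The reason for matching is that a suitable solver becomes more accurate as it approaches the equilibrium, even with a fixed step. It damps every fast mode, including oscillations that the ODE barely damps, and only a very slow motion remains to be integrated.

We borrow several ideas. Numerical errors are treated as disturbances in [8], and local errors that vanish at the equilibrium are used in [7]. Center and slow manifolds of discretizations are studied in [10], [11]. The role of stage order is familiar from stiff problems [12].

### Structure of the paper

Section II sets up the problem. Section III describes the solvers, proves the main theorem, and states the lower bounds. Section IV treats Nesterov's ODE, and Section V discusses what remains open. The lower bounds are proved in the Appendix.

## II. Problem Formulation

Let $f$ be continuously differentiable with minimum value $f^\star$, let $G$ be locally Lipschitz, and consider
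$$\dot X=F(t,X),\qquad x=G(X),\qquad X\in\mathbb R^m,\quad t\ge1.\tag{2}$$
We place the equilibrium at the origin and set $V(X)=f(G(X))-f^\star$. The solution that starts from $X$ at time $\tau$ is denoted by $\varphi(t,\tau,X)$. The positive constants $c,C$ may change from line to line.

**Assumption 1** (Regularity)**.** We have $F(t,0)=0$ and $\|\partial_XF\|\le L$. The Jacobian $\partial_XF$ is $C^\nu$ in $(t,X)$, with derivatives bounded for $t\ge1$ and $X$ in bounded sets.

The *defect* of a Lipschitz curve $U$ is $\|\dot U(t)-F(t,U(t))\|$, defined for almost every $t$.

**Assumption 2** (Robust rate)**.** There are $\delta>0$ and $\sigma>\alpha\ge0$ with the following property. For each $M>0$ there are $\eta,K>0$ such that every curve $U$ on an interval $[1,T]$ with $\|U(1)\|\le M$ and defect at most $\eta t^{-\sigma}$ satisfies
$$\|U(T)\|\le KT^{-\alpha},\qquad V(U(T))\le KT^{-\delta}.$$
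We call such curves *admissible*.

**Proposition 1.** *Suppose that Assumption 1 holds. Then Assumption 2 holds in each of the following cases, where the inequalities are required uniformly for $X$ in bounded sets.*

*(a) The system is uniformly globally asymptotically stable and, for some $0\le\alpha\le\delta$ and $\gamma\ge0$ and all $t\ge\tau\ge1$,*
$$\|\varphi\|\le C(1+t-\tau)^{-\alpha},\quad V(\varphi)\le C(1+t-\tau)^{-\delta},\quad\|\partial_X\varphi\|\le C(1+t-\tau)^\gamma.$$
*Here $\sigma=1+\gamma+\delta$.*

*(b) Some radially unbounded $C^1$ function $W$ satisfies $W\ge c\|X\|^p$, $V\le CW$, and $\langle\nabla W,F\rangle\le-cW^{1+1/\delta}$, where $p\ge1$. Here $\alpha=\delta/p$ and $\sigma=1+\delta$.*

*Proof.* (a) Take a ball $\mathcal B$ that contains, with margin 1, the unit ball and all solutions with $\|X(1)\|\le M$. Choose $T_1\ge2$ so that solutions starting in $\mathcal B$ lie in the unit ball once time $T_1/2$ has elapsed. Put $\tau=1$ if $t\le T_1$ and $\tau=t/2$ otherwise. While $U$ stays in $\mathcal B$, differentiating $s\mapsto\varphi(t,s,U(s))$ gives
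$$\|U(t)-\varphi(t,\tau,U(\tau))\|\le C\eta\,t^\gamma\int_\tau^ts^{-\sigma}ds\le C\eta\,t^{-\delta}.$$
For small $\eta$, the curve therefore never reaches $\partial\mathcal B$. Both bounds follow, since $V$ is Lipschitz on $\mathcal B$.

(b) For small $\eta$, the curve stays in a fixed sublevel set of $W$, because $t^{-\sigma}$ is integrable. Hence $w=W(U)$ satisfies
$$\dot w\le-cw^{1+1/\delta}+Ct^{-1-\delta}.\tag{3}$$
For large $K$, the function $Kt^{-\delta}$ is a strict supersolution of (3), so $w\le Kt^{-\delta}$. ∎

**Remark 1.** The proof of (1) rests on a global error bound $CTh^\nu$, taken from [13]. Bounded sensitivity is the standard condition for such a bound, so we regard case (a) with $\gamma=0$ as the setting of [1]. The statement in [1] lists no error growth hypothesis, but Proposition 3(b) shows that one is needed.

For exact matching, we also restrict the time dependence.

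**Assumption 3** (Slow time dependence)**.** We have $F(t,X)=\tilde F(1/t,X)$, where $\tilde F$ is $C^{\nu+2}$ near $(0,0)$.

This includes all time-invariant $C^{\nu+2}$ systems. Let $A=\partial_X\tilde F(0,0)$. Let $J$ be the size of the largest Jordan block of $A$ for the eigenvalue $0$, with $J=1$ if $A$ is invertible, and put
$$P=\frac{\nu+J+1}{2J-1}.$$
Thus $P\le\nu+2$, with equality when $J=1$.

We consider schemes with $r$ steps and $s$ stages, of the form
$$Y_i=\sum_{j=0}^{r-1}u_{ij}X_{k-j}+h_k\sum_{l=1}^sa_{il}F(t_k+c_lh_k,Y_l),\tag{4a}$$
$$X_{k+1}=\sum_{j=0}^{r-1}v_jX_{k-j}+h_k\sum_{l=1}^sb_lF(t_k+c_lh_k,Y_l).\tag{4b}$$
Here $h_k=t_{k+1}-t_k$ and $c_l\in[1-r,1]$, and the step is constant whenever $r>1$. Write $\mathbf a=(a_{il})$. The stages are uniquely determined if $h_kL\|\mathbf a\|_\infty<1$.

**Example 1** (Adams–Bashforth)**.** The method of order $\nu$ integrates the polynomial that interpolates the last $\nu$ values of $F$. Its stages are past iterates, so $\mathbf a=0$ and each step needs one new evaluation.

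**Example 2** (Collocation)**.** The case $r=1$ gives the Runge–Kutta methods. Among them, a collocation method follows the polynomial of degree $\nu$ that satisfies the ODE at $\nu$ nodes. For the Radau IIA nodes, $\mathbf a$ is invertible and $X_{k+1}$ is the last stage [12, §IV.5].

**Problem 1.** Given (2) and an initial state, choose a standard scheme and a partition so that $V(X_N)\le\varepsilon$, with $N$ growing as slowly as possible when $\varepsilon\to0$.

## III. Combining Robust Convergence and Accuracy Near the Equilibrium

### A. ODE Discretization Preliminaries: Local Error, Uniform Order, Damping

For a Runge–Kutta method of order $\nu$, bounded $X_k$, and small $h_k$, we have
$$\|X_{k+1}-\varphi(t_{k+1},t_k,X_k)\|\le Ch_k^{\nu+1}\|X_k\|.\tag{5}$$
Indeed, write the error as $hD(h,X)$, where $D$ is the weighted sum of stage slopes minus the mean of $F$ along the exact solution. The order conditions give $\partial_h^jD(0,X)=0$ for $j<\nu$. Assumption 1 gives $D(h,0)=0$ and bounds $\partial_h^\nu\partial_XD$. Taylor's theorem yields (5).

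**Definition 1** (Uniform order)**.** Scheme (4) has *uniform order* $\nu$ if (4a) and (4b) are both exact for every polynomial $p$ of degree at most $\nu$. That is, they hold when the iterates, stages, and slopes are replaced by $p(t_j)$, $p(t_k+c_ih_k)$, and $\dot p(t_k+c_lh_k)$.

Any smooth curve $p$ then leaves residuals $\mathcal O(h_k^{\nu+1}\sup\|p^{(\nu+1)}\|)$. Adams–Bashforth and collocation methods have uniform order $\nu$ by construction.

Applied to $\dot X=\lambda X$ with step $h$, the scheme becomes a linear recurrence. We denote its monic characteristic polynomial, of degree $r$, by $\pi(\cdot,h\lambda)$.

**Definition 2** (Damping)**.** The scheme is *damping* at a step $h$ with $hL\|\mathbf a\|_\infty<1$ if:

- $\pi(\cdot,0)$ has the simple root 1, and its other roots lie in the open unit disc;
- for each eigenvalue $\lambda\ne0$ of $A$, all roots of $\pi(\cdot,h\lambda)$ lie in the open unit disc.

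Under Assumptions 1–3 with $\alpha>0$, the eigenvalues of $A$ have nonpositive real parts. Otherwise, Chetaev's instability argument gives a quadratic form $Q$, positive somewhere, with $\dot Q\ge cQ$ for large $t$ and small $X$. The solutions from the unit ball tend to 0 uniformly, and at each time they fill a neighborhood of 0. One of them would then have $Q\to\infty$, which is impossible.

It follows that two standard families are damping at all small steps.

*1) Adams–Bashforth with $\nu\equiv3\pmod4$:* For small $z$, all roots of $\pi(\cdot,z)$ but one are near 0. The remaining root is $\zeta(z)=e^z-\gamma_\nu z^{\nu+1}+\mathcal O(z^{\nu+2})$, where $\gamma_\nu>0$ is the error constant. If $\operatorname{Re}\lambda<0$, then $|\zeta(h\lambda)|<1$ for small $h$. For small real $y\neq0$, we have $|\zeta(iy)|=1-\gamma_\nu y^{\nu+1}+\mathcal O(|y|^{\nu+2})<1$; see also [14].

*2) Radau IIA:* The only root is the stability function $R(z)$. It satisfies $|R(z)|<1$ for all $z\ne0$ with $\operatorname{Re}z\le0$ [12, §§IV.4–IV.5].

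### B. Main results

A *warm start* consists of integrating (2) with any convergent method until the state lies in a sufficiently small, fixed neighborhood of 0. We then reset the clock to a fixed time $t_0$ and use this state for all $r$ starting values. When $\alpha>0$, the warm start takes a finite number of steps, independent of $\varepsilon$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix any initial state. Let $N$ be the number of steps after which $V(X_k)\le\varepsilon$ always holds.*

*(i) Every Runge–Kutta method of order $\nu$, with $t_0=1$, $h_k=c\,t_k^{-(\sigma-\alpha)/\nu}$, and $c$ small, gives*
$$N=\mathcal O\big(\varepsilon^{-\frac1\delta\left(1+\frac{\sigma-\alpha}\nu\right)}\big).$$

*Suppose further that Assumption 3 holds, that $\alpha\le1$, and that $\alpha P>\sigma$.*

*(ii) Every scheme of uniform order $\nu$, with a constant step at which it is damping and a warm start with $t_0=1$, gives*
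$$N=\mathcal O(\varepsilon^{-1/\delta}).$$

*(iii) Let $J=1$ and $0<\beta<\alpha-\frac{\sigma-\alpha}{\nu+1}$. The $\nu$-stage Radau IIA method, with $h_k=t_k^\beta$ and a warm start with $t_0$ large, gives*
$$N=\mathcal O(\varepsilon^{-(1-\beta)/\delta}).$$

*None of the partitions depends on $\varepsilon$. The constant in (i) depends only on the scheme and the constants in Assumptions 1 and 2. Those in (ii) and (iii) may depend on the individual system.*

In (iii), the stages are the small solution of (4a) constructed in Lemma 2. The condition $\alpha\le1$ can always be met by decreasing $\alpha$.

To prove (ii) and (iii), we adjoin the clock variable $\xi=1/t$. The state $Z=(\xi,X)$ then obeys
$$\dot Z=\mathcal F(Z):=(-\xi^2,\tilde F(\xi,X)).$$
Since $\tilde F(\xi,0)=0$ for small $\xi>0$, we have $D\mathcal F(0)=\operatorname{diag}(0,A)$. After a linear change of the variable $X$, we can write
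$$Z=(y,q),\qquad D\mathcal F(0)=\operatorname{diag}(S,B).$$
Here $B$ is invertible, $S$ is nilpotent in Jordan form with blocks of size at most $J$, and $\xi$ is one of the coordinates of $y$. Nonzero imaginary eigenvalues belong to $B$.

We first construct approximate solutions whose high derivatives are very small.

**Lemma 1** (Slow curves)**.** *There are polynomial maps $\psi(y)=\mathcal O(\|y\|^2)$ and $g(y)=Sy+\mathcal O(\|y\|^2)$, where the $\xi$-component of $g$ is $-\xi^2$, with the following property. Let $E(y)=(y,\psi(y))$, let $\phi_\tau$ be the flow of $g$, and let $\Gamma_y(\tau)=E(\phi_\tau y)$. While $\phi_\tau y$ is small,*
$$\|\dot\Gamma_y-\mathcal F(\Gamma_y)\|\le C\|\phi_\tau y\|^{\nu+2},\qquad\|\Gamma_y^{(\nu+1)}\|\le C\|\phi_\tau y\|^P.\tag{6}$$

*Proof.* We solve $DE\,g=\mathcal F\circ E$ in Taylor series through degree $\nu+1$. At degree $d\ge2$, the $y$-component determines $g_d$ from terms of lower degree. The $q$-component reads
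$$D\psi_d(y)Sy-B\psi_d(y)=\text{terms already determined}.$$
On homogeneous polynomials of degree $d$, the operator $\psi_d\mapsto D\psi_d\,Sy$ is nilpotent. It commutes with the invertible operator $\psi_d\mapsto B\psi_d$, so their difference is invertible. This determines $\psi$ and $g$ and gives the first bound.

For the second bound, consider a Jordan chain $\dot y_1=y_2,\dots,\dot y_j=0$ of $S$, and give $y_i$ the weight $J+i-1$. All weights lie in $[J,2J-1]$. Define the weight of a monomial as the sum of the weights of its factors.

Every monomial in the $y_i$-component of $g$ has weight greater than that of $y_i$. This is clear for the linear term, and nonlinear monomials have weight at least $2J$. Thus each differentiation along $g$ raises the weight by at least 1.

The monomials of $E$ have weight at least $J$. After $\nu+1$ differentiations, all monomials have weight at least $J+\nu+1$, and hence degree at least $P$. ∎

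The next lemma shows that the iterates follow these curves.

**Lemma 2** (Accuracy near the equilibrium)**.** *Suppose that Assumptions 1 and 3 hold and that $P>1$. Consider either*

*(a) a scheme of uniform order $\nu$, with a constant step at which it is damping; or*

*(b) the $\nu$-stage Radau IIA method, with $J=1$ and nondecreasing steps above a sufficiently large constant $h_*$.*

*There are $\rho_0,C>0$ and $\theta\in(0,1)$ with the following property. Let $Z_j=(1/t_j,X_j)$ and $0\le n\le k-r+1$. Suppose that $\|Z_j\|\le\rho$ for $k-n-r<j\le k$, and that $h_k\rho\le\rho_0$. Then $X_{k+1}$ is well defined, and $(t_k,X_k)$ is joined to $(t_{k+1},X_{k+1})$ by a curve with defect at most*
$$C(h_k^{\nu+1}\rho^P+\theta^n).$$

*Proof.* Put $\ell=h_k^{\nu+1}\rho^P+\theta^n$. We first find $y=\mathcal O(\rho)$ such that
$$Z_k=\Gamma_y(0)+\mathcal O(\ell),\qquad Z_{k+1}=\Gamma_y(h_k)+\mathcal O(\ell).\tag{7}$$

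*Case (a).* Apply the scheme to $\dot Z=\mathcal F(Z)$, and let $\Psi$ be the resulting map on histories $\mathbf Z_j=(Z_j,\dots,Z_{j-r+1})$. Since $hL\|\mathbf a\|_\infty<1$, the matrix $I-h\,\mathbf a\otimes D\mathcal F(0)$ is invertible. By the implicit function theorem, $\Psi$ is $C^1$ near 0. Moreover, small residuals in (4) change its output by at most a constant times their size.

The actual iterates have stages of size $\mathcal O(\rho)$ and satisfy the $X$-equations exactly. By uniform order, the exact clock $1/t$ leaves residuals $\mathcal O(\rho^{\nu+2})$ in the $\xi$-equations. Therefore
$$\mathbf Z_{j+1}=\Psi(\mathbf Z_j)+\mathcal O(\rho^P),\qquad k-n\le j\le k.\tag{8}$$
Let $H(y)=(\Gamma_y(0),\Gamma_y(-h),\dots,\Gamma_y(-(r-1)h))$. Uniform order and (6) give, in the same way,
$$\Psi(H(y))=H(\phi_hy)+\mathcal O(\|y\|^P).\tag{9}$$

Since $P>1$, differentiating (9) yields $D\Psi(0)DH(0)=DH(0)e^{hS}$. The map $DH(0)$ is injective. Its range is thus an invariant subspace of dimension $\dim y$, on which 1 is the only eigenvalue of $D\Psi(0)$.

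Triangularizing $D\mathcal F(0)$ shows that the characteristic polynomial of $D\Psi(0)$ is $\prod_\lambda\pi(\cdot,h\lambda)$, where $\lambda$ runs over the eigenvalues of $D\mathcal F(0)$ with multiplicity. By damping, the root 1 has multiplicity exactly $\dim y$, and all other roots lie in the open unit disc. The range of $DH(0)$ therefore has an invariant complement $\mathcal W$. In a suitable norm, the restriction of $D\Psi(0)$ to $\mathcal W$ has norm less than some $\theta<1$.

By the inverse function theorem, $\mathbf Z=H(y)+w$ with $w\in\mathcal W$ defines $C^1$ coordinates near 0. Let $\Theta(y,w)$ be the $w$-coordinate of $\Psi(H(y)+w)$. Then $\Theta(y,0)=\mathcal O(\|y\|^P)$ by (9), and $\|\partial_w\Theta\|\le\theta$ near 0 by continuity. By (8), the coordinates $(y_j,w_j)$ of $\mathbf Z_j$ satisfy
$$\|w_{j+1}\|\le\theta\|w_j\|+C\rho^P.$$
Iterating $n$ times gives $w_k=\mathcal O(\ell)$. Now (8) and (9) give (7) with $y=y_k$.

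*Case (b).* Write $\mathcal F(Z)=D\mathcal F(0)Z+\mathcal N(Z)$. The stage equations become
$$\mathbf Y=(I-h\,\mathbf a\otimes D\mathcal F(0))^{-1}\big(\mathbf 1\otimes Z+h(\mathbf a\otimes I)\mathcal N(\mathbf Y)\big),$$
with $\mathcal N$ applied to each stage. Since $S=0$ and $\mathbf a\otimes B$ is invertible, the inverse is the identity on the $y$-block and $\mathcal O(1/h)$ on the $q$-block.

On a ball of radius $C\rho$, the map $\mathcal N$ has Lipschitz constant $\mathcal O(\rho)$. For small $h\rho$, the right-hand side is thus a contraction of such a ball. Its fixed point is Lipschitz in $Z$ and in any added residuals, uniformly in $h\ge h_*$. The last stage $\Psi_h(Z)$ satisfies
$$D\Psi_h=\operatorname{diag}(I,0)+\mathcal O(1/h+h\rho).$$

The same contraction, with the clock stages fixed at their exact values, defines the actual step. As in case (a), it differs from $\Psi_h$ by $\mathcal O(h^{\nu+1}\rho^P)$.

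Since $g=\mathcal O(\|y\|^2)$ and $h\rho$ is small, we have $\|\phi_\tau y\|\le2\|y\|$ on $[0,h]$ for $y=\mathcal O(\rho)$. Hence (6) gives $\Psi_h(E(y))=\Gamma_y(h)+\mathcal O(h^{\nu+1}\rho^P)$.

Let $w(Z)=q-\psi(y)$, which vanishes on every $\Gamma_y$. The derivative of $w\circ\Psi_h$ is $\mathcal O(1/h+h\rho)$, so its norm is at most $\frac12$ for large $h_*$ and small $\rho_0$. Comparing $Z_j=(y_j,q_j)$ with $E(y_j)$ gives
$$\|w(Z_{j+1})\|\le\tfrac12\|w(Z_j)\|+Ch_k^{\nu+1}\rho^P.$$
Iterating proves (7) with $\theta=\frac12$ and $y=y_k$.

*The joining curve.* Both $1/(t_k+\tau)$ and the clock component of $\Gamma_y(\tau)$ solve $\dot\xi=-\xi^2$. On $[0,h_k]$, they differ by $\mathcal O(\ell)$ in case (a) and coincide in case (b). By (6), the $X$-component of $\Gamma_y(t-t_k)$ therefore has defect $\mathcal O(\ell)$ for (2).

Add the affine function that moves its endpoints to $X_k$ and $X_{k+1}$. By (7), and because $h_k$ is bounded below, this function and its derivative are $\mathcal O(\ell)$. The defect remains $\mathcal O(\ell)$. ∎

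*Proof of Theorem 1.* In each case we construct an admissible curve through all the points $(t_k,X_k)$. Assumption 2 then gives
$$\|X_k\|\le Kt_k^{-\alpha},\qquad V(X_k)\le Kt_k^{-\delta}.\tag{10}$$
It remains only to count the steps needed to reach $T=(K/\varepsilon)^{1/\delta}$.

(i) Suppose that the curve has been built up to $t_k$, so that (10) holds at $k$. Continue it by the exact solution from $X_k$, plus the affine correction that makes it end at $X_{k+1}$. By (5), the new piece has defect at most
$$Ch_k^\nu\|X_k\|\le CKc^\nu t_k^{-\sigma}.$$
For small $c$, this is at most $\eta t_{k+1}^{-\sigma}$, so the induction continues. Every step that starts before $T$ has length at least $cT^{-(\sigma-\alpha)/\nu}$. Hence $N=\mathcal O(T^{1+(\sigma-\alpha)/\nu})$.

(ii) and (iii). Put $\beta=0$ in (ii). In both cases,
$$P>1,\qquad\beta<\alpha\le1,\qquad\beta(\nu+1)<\alpha P-\sigma,\qquad t_k\asymp k^{1/(1-\beta)}.$$
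In (iii), fix $t_0$ so large that $t_0^\beta\ge h_*$ and $2t_0^{\beta-1}\le\rho_0$. Step $k$ is then well defined whenever $\|X_k\|\le1/t_k$. Take $\eta$ and $K$ from Assumption 2 with $M=1$.

Suppose that an admissible curve passes through $X_0,\dots,X_k$, with $k$ large. By (10) and $\alpha\le1$, the bound on $\|Z_j\|$ required in Lemma 2 holds with
$$n=\lfloor k/2\rfloor,\qquad\rho=(K+1)\,t_{k-n-r+1}^{-\alpha}=\mathcal O(t_k^{-\alpha}).$$
As $k\to\infty$, we have $h_k\rho\to0$ and
$$h_k^{\nu+1}\rho^P+\theta^n=\mathcal O\big(t_k^{\beta(\nu+1)-\alpha P}\big)=o(t_{k+1}^{-\sigma}).$$
There is therefore a $k_0$, independent of the starting state, such that Lemma 2 extends the curve admissibly to $t_{k+1}$ whenever $k\ge k_0$.

To begin the induction, note that $X_0,\dots,X_{k_0}$ tend to 0 with the starting state. Take their piecewise linear interpolant, extended as a constant to $[1,t_0]$. Since $\|F(t,X)\|\le L\|X\|$, this curve is admissible once the starting state is small enough. The warm start provides such a state.

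Thus (10) holds for every $k$, and $N=\mathcal O(T^{1-\beta})$. ∎

In the setting of [1], we have $\sigma=1+\delta$. Part (i) then recovers (1) for $\alpha=0$ and improves it for every $\alpha>0$. The other two parts specialize as follows.

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold, together with the hypotheses of Proposition 1(a) for $\gamma=0$ and $0<\alpha\le1$. Then the conclusions of Theorem 1(ii) and (iii) hold whenever $\nu>\frac{1+\delta}\alpha-2$.*

*Proof.* As $\tau\to\infty$, we have $\partial_X\varphi(\tau+t,\tau,0)\to e^{tA}$. Hence $e^{tA}$ is bounded for $t\ge0$, so $J=1$ and $P=\nu+2$. ∎

**Remark 2.** Theorem 1 of [1] has two further cases. For exponentially stable systems, linear convergence of discretizations is treated in [6], [7]. Finite-time convergence of the state cannot occur for Lipschitz $F$, since $\|X(t)\|\ge e^{-L(t-1)}\|X(1)\|$. We have therefore concentrated on the polynomial case.

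**Remark 3.** For Adams–Bashforth methods, part (ii) also bounds the number of evaluations of $F$. Part (iii) counts implicit steps, as [1] does. It is consistent with the barrier in [9], which concerns methods with bounded stability regions.

### C. Lower bounds

In this subsection, $G$ is the identity and $f(x)=\sqrt{1+\|x\|^2}$, which is convex with bounded gradient. Partitions are arbitrary and may depend on $\varepsilon$, but their steps are at most a small constant $\bar h$.

First, the condition $\sigma/\alpha<\nu+2$ for $J=1$ cannot be relaxed to any larger threshold when $\nu$ is odd.

**Proposition 2.** *Let $\nu$ be odd and let $\mu>\nu+1$ be real. There is a time-invariant system satisfying Assumptions 1–3 with $A=0$, $\alpha=1/\mu$, $\delta=2/\mu$, and $\sigma/\alpha=\mu+1$, with the following property. For some initial state and some damping scheme of uniform order $\nu$, the least $N$ for which any partition gives $V(X_N)\le\varepsilon$ satisfies $\varepsilon^{1/\delta}N\to\infty$.*

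Second, consider bounds that hold uniformly over a class of systems, as part (i) does. The exponent in part (i) cannot be lowered in general, and no polynomial bound survives if Assumption 2 is replaced by rates for exact solutions.

**Proposition 3.** *Fix a Runge–Kutta method. For each small $\varepsilon$ and each partition with $N$ steps, there is a scalar system satisfying Assumption 1 for which $X_0=1$ gives $V(X_k)>\varepsilon$ for all $k\le N$. It can be chosen as follows.*

*(a) Let $\mu\geq2$ be an even integer, $\alpha=1/\mu$, $\delta=2/\mu$, and $\sigma=1+\alpha$. If $N\le c\,\varepsilon^{-\frac1\delta(1+\frac{\sigma-\alpha}\nu)}$, the system satisfies Assumption 2 with these exponents.*

*(b) If $N\le\exp(c/\sqrt\varepsilon)$, the system is uniformly globally asymptotically stable, and $V(\varphi(t,\tau,X))\le C(1+t-\tau)^{-2/(\nu+3)}$ for bounded $X$.*

*All constants, including those in the assumptions, are independent of $\varepsilon$ and of the partition.*

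## IV. Nesterov's ODE

We now apply Theorem 1 to the system
$$\dot x=v,\qquad\dot v=-\frac3tv-\nabla f(x)\tag{11}$$
of Su, Boyd, and Candès [2]. Its rate is not uniform in the initial time, so we check Assumption 2 directly. The energy below comes from [2], and its robustness to disturbances is known [15].

**Assumption 4** (Growth)**.** The function $f$ is convex and $C^{\nu+3}$, with Lipschitz gradient and unique minimizer 0. Near 0, it satisfies $f(x)-f^\star\ge c\|x\|^p$ for some $p\ge2$.

By the Łojasiewicz inequality, the last condition holds for some $p$ whenever $f$ is analytic.

**Theorem 2.** *Suppose that Assumption 4 holds, with $\nu\equiv3\pmod4$ and $\nu>3p-3$. Apply the Adams–Bashforth method of order $\nu$ to (11), with a sufficiently small constant step and a warm start. Then $f(x_k)-f^\star=\mathcal O(k^{-2})$, using one gradient evaluation per step.*

*Proof.* Assumptions 1 and 3 are immediate. Let
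$$\mathcal E=t^2(f(x)-f^\star)+2\|x+tv/2\|^2.$$
Along exact solutions, convexity gives $\dot{\mathcal E}=2t(f-f^\star-\langle x,\nabla f\rangle)\le0$. Since $\|\nabla f\|^2\le C(f-f^\star)$, we also have $\|\nabla_{(x,v)}\mathcal E\|\le Ct\sqrt{\mathcal E}$.

Along a curve with defect at most $t^{-\sigma}$, it follows that $\frac d{dt}\sqrt{1+\mathcal E}\le Ct^{1-\sigma}$. Thus $\mathcal E$ is bounded if $\sigma>2$, and $f(x)-f^\star\le Ct^{-2}$.

The sublevel sets of $f$ are compact, and the growth condition extends to each of them. Hence $\|x\|\le Ct^{-2/p}$ and $\|v\|\le C/t$. Assumption 2 therefore holds with $\delta=2$, $\alpha=2/p$, and any $\sigma>2$.

Diagonalizing $\nabla^2f(0)$ shows that $J\le2$, so $P\ge(\nu+3)/3>p$. We may thus choose $\sigma\in(2,\alpha P)$ and apply Theorem 1(ii). ∎

This gives $N=\mathcal O(\varepsilon^{-1/2})$ at a finite order. The corresponding exponents are $\frac{\nu+3}{2\nu}$ in [1] and $\frac{\nu+1}{2\nu}$ in [4], although neither of those results assumes growth.

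## V. Conclusion and Future Work

Under Assumptions 1–3, standard solvers of finite order preserve polynomial convergence rates exactly, provided that the state also converges polynomially. The proof needs no discrete Lyapunov function. It uses only the uniform order and linear stability of the solver, together with the robustness of the continuous-time rate.

Several questions remain. The matching results concern an isolated equilibrium. Their constants, including the length of the warm start, depend on the individual system and are not dimension-free. We have proved sharpness of the order threshold only for $J=1$ and odd $\nu$, and we have not settled the borderline case $\alpha P=\sigma$.

## Appendix

Throughout, let $\chi(u)=u^\mu/(1+u^\mu)$ and $\kappa=2\sqrt\varepsilon$. For small $\varepsilon$, the inequality $V(X)\le\varepsilon$ implies $\|X\|<\kappa$.

### A. Proof of Proposition 2

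*The system.* For $X=(y,q)\in\mathbb R\times\mathbb C$, consider
$$\dot y=-\chi(|y|)y,\qquad\dot q=\big(iy\,\vartheta(X)-\chi(|q|)\big)q,$$
where $\vartheta$ is a smooth, real, compactly supported function equal to 1 on the unit ball. This field is Lipschitz and $C^{\nu+2}$, and $A=0$.

Along a curve $U$ with defect at most $t^{-1-1/\mu}$, the norm $w=\|U\|$ is bounded and satisfies (3) with $1/\mu$ in place of $\delta$. Since $V\le w^2/2$, Assumption 2 holds with the stated exponents.

*The scheme.* Take a collocation method with $\nu$ nodes, which is damping because $A=0$. Its polynomial $u$ for $u'=zu$, $u(0)=1$, satisfies
$$u'-zu=-zu_\nu\prod_i(\tau-c_i),$$
where $u_\nu=z^\nu/\nu!+\mathcal O(z^{\nu+1})$ is its leading coefficient. The stability function is therefore
$$R(z)=e^z-\frac{z^{\nu+1}}{\nu!}\int_0^1\prod_i(\tau-c_i)\,d\tau+\mathcal O(z^{\nu+2}).$$
Since $\nu$ is odd, the integral is positive for nodes near 0 and negative for nodes near 1. One of these choices gives $\log|R(iy)|\ge cy^{\nu+1}$ for small real $y$.

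*The iterates.* Start at $(\frac12,\frac12)$. For small $\bar h$, we have $|q_{k+1}|\ge|q_k|/2$ and $y_{k+1}=y_k-h_k\chi(y_k)y_k(1+\mathcal O(h_k))$. Thus $y_k$ is positive and decreasing, with
$$y_k^{-\mu}\le Ct_k,\qquad\sum_kh_ky_k^{\mu+1}\le C.$$
When $q_k$ is small, the coefficient of $q$ at every stage equals $iy_k+\mathcal O(y_k^{\mu+1}+|q_k|^\mu)$. Hence
$$\log|q_{k+1}/q_k|\ge c(h_ky_k)^{\nu+1}-Ch_k(y_k^{\mu+1}+|q_k|^\mu).\tag{12}$$

Suppose that $\|X_N\|<\kappa$ and $N=\mathcal O(\kappa^{-\mu})$ along a sequence $\kappa\to0$. Then $t_N=\mathcal O(\kappa^{-\mu})$, so $y_k\ge c\kappa$ for all $k\le N$.

Fix a large $D$, and let $j$ be the least index such that $|q_k|\le D\kappa$ for all $j\le k\le N$. For small $\kappa$, we have $j\ge1$ and $|q_j|\ge D\kappa/2$. Put $\Delta=t_N-t_j$. Summing (12) from $j$ to $N-1$ and using Hölder's inequality gives
$$C+C\Delta(D\kappa)^\mu\ge\log(D/2)+c\,\kappa^{\nu+1}\Delta^{\nu+1}N^{-\nu},$$
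where $C$ does not depend on $D$.

Choose $D$ with $\log(D/2)\ge C+1$. This forces $\Delta\ge c\kappa^{-\mu}$, so the right-hand side is at least $c\kappa^{\nu+1-\mu}\to\infty$. The left-hand side is bounded because $\Delta\le t_N=\mathcal O(\kappa^{-\mu})$, a contradiction. ∎

### B. Proof of Proposition 3

We use the usual adversary argument from numerical quadrature. Split an interval of length $T\ge1$ into $\max(2sN,\lceil T\rceil)$ equal cells. At least half of them contain no stage time in their interior. In each such cell, place a smooth bump whose height is a small constant times the $\nu$-th power of the cell length.

The sum $\omega\ge0$ vanishes at all stage times, has derivatives of orders $0,\dots,\nu$ bounded by 1, and satisfies
$$\int\omega\ge cT\min(1,T/N)^\nu.\tag{13}$$
We carry out this construction on consecutive intervals of length $T$ that cover $[1,\infty)$.

Both systems below satisfy $F(t,\kappa)=-\omega(t)\kappa$, so each of the $N$ steps fixes $\kappa$. For small $\bar h$, each step is also increasing in $X$, since its derivative is $1+\mathcal O(hL)$. Thus $X_0=1$ gives $X_k\ge\kappa$ and $V(X_k)>\varepsilon$ for all $k\le N$. It remains to check the continuous-time properties.

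(a) Take $T=1/\chi(\kappa)\asymp\varepsilon^{-1/\delta}$. By (13) and the bound on $N$, we can scale $\omega$ down so that its integral over each interval is exactly 1. Let
$$F(t,X)=\big(\chi(\kappa)-\chi(|X|)-\omega(t)\big)X.$$
Assumption 1 holds with uniform constants. The function $I(t)=\int_1^t(\chi(\kappa)-\omega)$ takes values in $[-1,1]$. Along a curve $U$ with defect at most $t^{-\sigma}$, the quantity $w=e^{-I}|U|$ therefore satisfies
$$\dot w\le-\chi(w/e)w+e\,t^{-\sigma}.$$
Hence $w$ is bounded and satisfies (3) with $1/\mu$ in place of $\delta$. This gives Assumption 2 with uniform constants.

(b) Take $T=1$, $\mu=\nu+2$, and $\lambda(t)=\cos(\kappa^{\mu+1}t)-\frac12$. For $|X|\le1$, let
$$F(t,X)=\kappa^{\mu-2}\lambda(t)(\kappa^2-X^2)X-(|X|-\kappa)_+^\mu X-\omega(t)X.$$
Use a fixed smooth cutoff to blend this formula into $-X$ for $|X|\ge2$. Assumption 1 again holds uniformly, and bounded sets enter $[-1,1]$ in bounded time. We may therefore assume $0<|X(\tau)|\le1$.

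When $C\kappa\le|X|\le1$, we have $\frac d{dt}|X|\le-c|X|^{\mu+1}$. Hence
$$|X(t)|\le C\big(\kappa+(1+t-\tau)^{-1/\mu}\big).\tag{14}$$
Next, the function $w=\kappa^2/X^2-1\ge-1$ satisfies
$$\dot w\ge-2\kappa^\mu\lambda w+2\kappa^2\omega.\tag{15}$$

The interval $[\tau,\tau+8\kappa^{-\mu-1}]$ contains a subinterval of length $\kappa^{-\mu-1}$ on which $\lambda\ge\frac13$. Let $\tau'$ be its right endpoint. Choose the constant in the statement so that $N^\nu\le e^{1/(3\kappa)}$. Integrate (15) over this subinterval, applying (13) within its last two time units. For small $\kappa$, this gives
$$w(\tau')\ge-e^{-2/(3\kappa)}+c\kappa^2N^{-\nu}\ge e^{-1/\kappa}.$$

For $t\ge\tau'$, we have $-2\kappa^\mu\int_{\tau'}^t\lambda\ge\kappa^\mu(t-\tau')-4/\kappa$. With $u=\kappa^{\mu+1}(t-\tau)$, inequality (15) then gives $w(t)\ge e^{(u-13)/\kappa}$. For $u\ge26$, it follows that
$$|X(t)|\le\kappa e^{-u/4}\le C(1+t-\tau)^{-1/(\mu+1)}.$$
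For $u\le26$, the same final bound follows from (14). Since $V\le X^2/2$, this proves the stated rate. Together with $|X(t)|\le e^{L(t-\tau)}|X(\tau)|$, it also gives uniform global asymptotic stability. ∎
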